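\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}_2}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Sc}{\mathsf{S}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Tan}{\operatorname{Tan}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\id}{\mathrm{id}}
\providecommand{\keywords}[1]{\textbf{\textit{Keywords---}} #1}

\title{Hessian-Driven Damping Can Destroy Acceleration\\ in the Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
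\maketitle

\begin{abstract}
The accelerated Riemannian gradient (ARG) flow of Li, Zhu, Xie and Wen combines a friction $\alpha/t$ with a covariant Hessian-driven damping of strength $\beta_t$. Their $\mathcal{O}(t^{-2})$ rate for geodesically convex objectives permits $\beta_t>0$ for the $H^s$ and Fisher--Rao metrics, but assumes $\beta_t\equiv0$ for the Wasserstein-2 metric. We show that this assumption cannot be dropped. For $\alpha\ge3$ and $\beta_t=\beta t^{-\theta}$ with $\beta>0$ and $-1<\theta<\alpha$, the exact worst-case rate of regular solutions is $1/\int^t\beta_s\,ds$, which is the guarantee of a gradient flow without momentum. Constant damping therefore gives the rate $1/t$, and integrable damping can prevent convergence to the minimum value. The lower bound holds for all times on $\R^3$, for a lower semicontinuous objective whose domain is a family of product measures. On every finite horizon it also holds for an everywhere finite objective and a Gaussian trajectory, with constants independent of the horizon and a dimension depending on it. The examples use the holonomy of the manifold of planar Gaussians to keep turning the momentum away from the minimizer.
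\end{abstract}

\keywords{Accelerated flow, Hessian-driven damping, Wasserstein metric, Lower bound, Holonomy}

\section{Introduction}
We study the problem
\begin{equation}
\min_{\rho\in\PP(\R^d)}L(\rho),
\end{equation}
where $\PP(\R^d)$ is the space of probability measures with finite second moment, equipped with the Wasserstein-2 metric, and $L$ is geodesically convex. Li, Zhu, Xie and Wen \cite{LZXW} derive their accelerated natural gradient method from the ARG flow
\begin{equation}\label{eq:ARG}
\nabla_{\partial_t\rho_t}\partial_t\rho_t+\frac{\alpha}{t}\,\partial_t\rho_t+\beta_t\nabla_{\partial_t\rho_t}\grad L(\rho_t)+\gamma_t\grad L(\rho_t)=0,
\end{equation}
in which $\nabla$ is the Levi-Civita connection. Their convergence theorem \cite[Theorem 1]{LZXW} covers the $H^s$, Fisher--Rao and Wasserstein-2 metrics. In the last case alone it requires $\beta_t\equiv0$.

This restriction looks like an artifact of the proof. Hessian-driven damping preserves the rate $\mathcal{O}(t^{-2})$ in flat space, and nonnegative curvature preserves it when $\beta_t\equiv0$. We prove that the two together can remove the whole benefit of momentum.

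\subsection{Literature Review}
Su, Boyd and Cand\`es \cite{SBC} identified the ODE behind Nesterov's method. Its version with Hessian-driven damping is analyzed in Hilbert spaces in \cite{APR,ACFR} and arises as a high-resolution limit in \cite{SDJS}. Without the Hessian term, accelerated rates are known on manifolds under curvature bounds \cite{AOBL,NCFO} and on spaces of probability measures \cite{TM,WL,CLTW}. More recent work treats discrete accelerated schemes in the Wasserstein space \cite{TLG,Nylof,Ushiyama} and kinetic Langevin dynamics for free energies \cite{Monmarche}. We know of no earlier lower bound for \eqref{eq:ARG} that separates the Wasserstein space from a Hilbert space.

The known obstructions to acceleration have other causes. Hamilton and Moitra \cite{HM} and Criscitiello and Boumal \cite{CB} prove oracle lower bounds that come from negative curvature. Park, Jang and Chen \cite{PJC} show that pointwise access to the target prevents acceleration in Gaussian variational inference. Goujaud, Taylor and Dieuleveut \cite{GTD} use cycles to rule out acceleration of the discrete heavy-ball method, and Bou-Rabee \cite{BR} transfers this to splittings of Langevin dynamics. Our obstruction occurs in continuous time, with exact gradients and in nonnegative curvature.

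We borrow several ideas. Prescribing a trajectory and then fitting a convex function to it is the approach of \cite{THG,BP,GTD}. Maxima of affine functions that keep introducing new directions go back to Nemirovski and Yudin \cite{NY}. Our holonomy argument is a version of the controllability of rolling spheres \cite[Chapter 24]{AS}. The upper bound uses the Lyapunov function of \cite{APR,ACFR}, centered at a Dirac mass in place of the minimizer.

\subsection{Our Contributions}
Throughout the paper, $t\ge t_0>0$ and
\begin{equation}\label{eq:coef}
\alpha\ge3,\qquad \beta_t=\beta t^{-\theta}\quad(\beta>0,\ -1<\theta<\alpha),\qquad \gamma_t=1+b/t\quad(b\ge0).
\end{equation}
For large $t$, these coefficients meet the conditions imposed in \cite[Theorem 1]{LZXW} for the $H^s$ and Fisher--Rao metrics. Put $B_t=1+\int_{t_0}^t\beta_s\,ds$, so that
\[
\frac1{B_t}\asymp
\begin{cases}
t^{\theta-1},&-1<\theta<1,\\
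1/\log t,&\theta=1,\\
1,&1<\theta<\alpha.
\end{cases}
\]
\begin{itemize}
\item For each choice of coefficients, we construct a geodesically convex objective on $\PP(\R^3)$ and a solution, starting at rest, whose objective gap is at least $1/B_t$ at all times. This objective equals $+\infty$ outside a family of product measures. On any finite horizon we obtain the bound $1/(2B_t)$ with an everywhere finite objective and uniformly bounded data, in a dimension depending on the horizon.
\item We prove the matching upper bound $\mathcal{O}(1/B_t)$ for every regular solution, whenever the minimum is attained. The worst-case guarantee thus deteriorates as the Hessian term decays faster, although the rate is $\mathcal{O}(t^{-2})$ when the term is absent.
\end{itemize}

\subsection{Notation}
Dots denote derivatives in $t$, and primes denote derivatives in a second time variable $\tau$. We write $\NN(m,\Sigma)$ for a Gaussian measure, $\Cov(\rho)$ for the covariance matrix, $\|\cdot\|_*$ for the nuclear norm, and $T_\rho^\nu$ for the optimal map from an absolutely continuous $\rho$ to $\nu$. A functional is geodesically convex if any two points of its domain are joined by a geodesic along which it is convex. The positive constants $c,C$ may change from line to line and do not depend on time.

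\subsection{Organization}
Section \ref{sec:model} defines the flow and states the theorems. Section \ref{sec:orbit} constructs a periodic orbit for a time-dependent objective. Section \ref{sec:fixed} converts it into a trajectory for a single objective. The theorems are proved in Section \ref{sec:theory}.

\section{The ARG Flow in the Wasserstein Space}\label{sec:model}

\subsection{Background on the Wasserstein Metric}
Let $\Tan_\rho$ be the closure in $L^2(\rho;\R^d)$ of the gradients of test functions. We call a curve of absolutely continuous measures $\rho_t$ \emph{regular} if $\rho_t$ is the law of $X_t$, where $X_t$ is a $C^1$ curve of random vectors in $L^2$ and $\dot X_t=v_t(X_t)$ with $v_t\in\Tan_{\rho_t}$. A field $\xi_t\in\Tan_{\rho_t}$ is regular if $\xi_t(X_t)$ is $C^1$ in $L^2$. Its covariant derivative $D_t\xi_t\in\Tan_{\rho_t}$ is defined by
\[
\langle D_t\xi_t,\zeta\rangle_{L^2(\rho_t)}=\mathbb{E}\Big\langle\frac{d}{dt}\big[\xi_t(X_t)\big],\zeta(X_t)\Big\rangle\qquad\text{for all }\zeta\in\Tan_{\rho_t}.
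\]
For smooth data this is the projection of $\partial_t\xi_t+(v_t\cdot\nabla)\xi_t$ onto gradients, which is the Levi-Civita connection \cite{Lott,Gigli}. The product rule for inner products follows directly from the definition. We use two families that $D_t$ preserves.

\begin{example}[Gaussian measures]\label{ex:gauss}
The tangent vectors to the Gaussian family at $\NN(m,\Sigma)$ are the fields $c+U(x-m)$ with $U$ symmetric. They correspond to $\dot m=c$ and $\dot\Sigma=U\Sigma+\Sigma U$, and have squared norm $|c|^2+\tr(U\Sigma U)$. Every matrix can be written as $U+Q\Sigma^{-1}$ with $U$ symmetric and $Q$ skew, and the field $Q\Sigma^{-1}(x-m)$ is orthogonal to all gradients. Hence $D_t$ acts on the mean as the ordinary derivative. On the covariance it acts as the Levi-Civita connection of the Bures--Wasserstein metric, which is induced by the Riemannian submersion $X\mapsto XX^\top$ \cite{BJL}.
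\end{example}

\begin{example}[The line and products]\label{ex:line}
Let $H=L^2(\NN(0,1))$. For $\nu\in\PP(\R)$, let $Y_\nu\in H$ be the nondecreasing map pushing $\NN(0,1)$ to $\nu$. Then $\nu\mapsto Y_\nu$ is an isometry onto a convex cone, and $D_t$ becomes the ordinary derivative in $H$. The measures $\mu\otimes\nu$ with $\mu\in\PP(\R^2)$ and $\nu\in\PP(\R)$ form a closed set $\mathcal{M}\subset\PP(\R^3)$. Products of optimal plans are optimal, so $\mathcal{M}$ is geodesically convex, and $D_t$ acts on each factor separately.
\end{example}

Our objectives are built from moments and from the square root of the entropy power,
\[
\Sc(\rho)=(2\pi e)^{-1/2}\exp\Big(-\frac1d\int\rho\log\rho\Big),
\]
with $\Sc(\rho)=0$ when $\rho$ has no density or the integral is $+\infty$. Note that $\Sc(\NN(m,\Sigma))=(\det\Sigma)^{1/(2d)}$. The following facts are standard.

\begin{lemma}\label{lem:convex}
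(i) For every matrix $M$, the functional $\|\Cov(\rho)^{1/2}M\|_*$ is continuous and is convex along all geodesics.

(ii) The functional $-\Sc$ is finite, lower semicontinuous and convex along all geodesics. At $\rho=\NN(m,\Sigma)$ we have $\grad\Sc(\rho)=\frac1d\Sc(\rho)\Sigma^{-1}(x-m)$, and $\Sc(\nu)\le\Sc(\rho)+\langle\grad\Sc(\rho),T_\rho^\nu-\id\rangle$ for all $\nu$.
\end{lemma}
\begin{proof}
(i) If $X\sim\rho$, the functional is the nuclear norm of the operator $c\mapsto\langle Mc,X-\mathbb{E}X\rangle\in L^2$. It is therefore a continuous seminorm of $X$.

(ii) The entropy is lower semicontinuous and never $-\infty$ on $\PP$ \cite[Section 9.3]{AGS}. The concavity inequality for $\Sc$ is trivial if $\Sc$ vanishes at both ends of a geodesic. So let $\Sc(\rho)>0$, let $T=T_\rho^\nu$, and let $\rho_s$ be the geodesic from $\rho$ to $\nu$. McCann's change of variables formula \cite{McCann} gives
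\[
\Sc(\rho_s)=\Sc(\rho)\exp\int\log\det\big((1-s)I+s\nabla T\big)^{1/d}\,d\rho
\]
for $s<1$, and also for $s=1$ unless $\Sc(\nu)=0$. Concavity follows because $\det^{1/d}$ is concave and the geometric mean is concave and monotone. The arithmetic-geometric mean inequality gives $\Sc(\nu)\le\frac1d\Sc(\rho)\int\tr\nabla T\,d\rho$. Since $\tr\nabla T$ is at most the distributional divergence of $T$, integration by parts gives the last claim.
\end{proof}

\subsection{The Exact Worst-Case Rate}
A \emph{regular solution} of \eqref{eq:ARG} is a regular curve with regular fields $v_t$ and $g_t$ such that
\begin{equation}\label{eq:flow}
D_tv_t+\frac\alpha tv_t+\beta_tD_tg_t+\gamma_tg_t=0,
\end{equation}
where $g_t$ is a gradient of $L$ in the sense that
\begin{equation}\label{eq:grad}
\frac{d}{dt}L(\rho_t)=\langle g_t,v_t\rangle,\qquad L(\nu)\ge L(\rho_t)+\langle g_t,T_{\rho_t}^\nu-\id\rangle\quad\text{for all }\nu.
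\end{equation}
With $p_t=v_t+\beta_tg_t$ and $\kappa_t=\gamma_t-\dot\beta_t-\alpha\beta_t/t$, equation \eqref{eq:flow} becomes
\begin{equation}\label{eq:first}
v_t=p_t-\beta_tg_t,\qquad D_tp_t=-\frac\alpha tp_t-\kappa_tg_t.
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
Assume \eqref{eq:coef}, and let the geodesically convex functional $L$ attain its minimum at $\rho^*$. Every regular solution on $[t_0,\infty)$ satisfies $L(\rho_t)-L(\rho^*)=\mathcal{O}(1/B_t)$. If $\rho^*$ is a Dirac mass, the rate is $\mathcal{O}(t^{-2})$.
\end{theorem}

\begin{theorem}[Lower bound for all times]\label{thm:lower}
Assume \eqref{eq:coef}. There is a lower semicontinuous, geodesically convex functional $L:\PP(\R^3)\to[0,\infty]$ with domain $\mathcal{M}$, vanishing at a nondegenerate Gaussian $\rho^*$, for which the flow has a regular solution with $\rho_{t_0}=\NN(0,I_3)$, $v_{t_0}=0$ and
\[
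L(\rho_t)-L(\rho^*)\ge\frac1{B_t}\qquad\text{for all }t\ge t_0.
\]
Each $\rho_t$ has a smooth positive density. The value $L(\mu\otimes\nu)$ is a function of $Y_\nu$ and of the mean, covariance and entropy of $\mu$. This function is $C^\infty$ near the arguments taken along the solution, and $g_t$ is its gradient within $\mathcal{M}$.
\end{theorem}

The next theorem shows that the constraint $\rho\in\mathcal{M}$ is not the cause of the slowdown.

\begin{theorem}[Lower bound for finite objectives]\label{thm:finite}
Assume \eqref{eq:coef}. There is a constant $C$ with the following property. For every $T>t_0$ there are a dimension $d$, a lower semicontinuous, geodesically convex functional $L:\PP(\R^d)\to[0,\infty)$ vanishing at a nondegenerate Gaussian $\rho^*$, and a Gaussian regular solution on $[t_0,T]$ with $v_{t_0}=0$, such that
\[
L(\rho_t)-L(\rho^*)\ge\frac1{2B_t}\qquad\text{for }t_0\le t\le T.
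\]
The quantities $L(\rho_{t_0})$, $\|g_{t_0}\|$ and the second moments of $\rho_{t_0}$ and $\rho^*$ are at most $C$. The objective is a function of the mean, covariance and entropy. This function is $C^\infty$ near the arguments taken along the solution, and $g_t=\nabla\frac{\delta L}{\delta\rho_t}$.
\end{theorem}

\begin{remark}
A discontinuous ingredient such as the entropy is needed in Theorem \ref{thm:lower}. For $d\ge2$, a real-valued, continuous, geodesically convex functional is convex along the interpolation given by any coupling \cite[Section 9]{CSS}. Averaging independent copies of a minimizer then shows that a Dirac mass is also a minimizer, so Theorem \ref{thm:upper} gives $\mathcal{O}(t^{-2})$.
\end{remark}

\begin{remark}
Like the convergence theorem of \cite{LZXW}, our results concern the covariant equation \eqref{eq:ARG}. For $\beta_t\neq0$, the first-order Wasserstein system printed in \cite[Example 5]{LZXW} is a different equation. For $L=\int x\,d\rho$ on $\R$ and a translation with speed $v\ne0$, we have $D_tg_t=0$, whereas the correction $w_t$ in that system has gradient $v\nabla\log\rho_t$.
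\end{remark}

\section{A Periodic Orbit on the Cone of Planar Gaussians}\label{sec:orbit}
If we drop the friction, set $\beta_t=\gamma_t=1$ and write $u=-g$ and $q=p$, then \eqref{eq:first} says that the velocity is $q+u$ and that $Dq=u$. In this section we find a periodic solution in which the force $u$ always comes from a convex function that decreases towards one fixed direction at infinity. No such solution exists in a flat space, because the component of $q$ in that direction would increase strictly.

\subsection{Parallel Transport}
We identify $\NN(0,\Sigma)\in\PP(\R^2)$ with $\Sigma\succ0$ and write
\[
\Sigma=\frac{r^2}2\begin{pmatrix}1+\omega_1&\omega_2\\ \omega_2&1-\omega_1\end{pmatrix},\qquad r>0,\quad\omega\in S^2,\quad\omega_3>0.
\]
The Bures--Wasserstein metric is $dr^2+\frac{r^2}4|d\omega|^2$. By rotation invariance it suffices to check this at $\Sigma=\diag(x_1^2,x_2^2)$, where $x=r(\cos\varphi,\sin\varphi)$ and $\omega=(\cos2\varphi,0,\sin2\varphi)$. Diagonal directions have squared length $dx_1^2+dx_2^2=dr^2+r^2d\varphi^2$. The orthogonal direction $U=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ has length $r$ and $d\omega_2=2$. The diagonal matrices are fixed by the isometry $\omega_2\mapsto-\omega_2$, so they form a flat, totally geodesic quadrant with Cartesian coordinates $x$.

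We identify each tangent space isometrically with $\R^3$, so that the velocity of a curve is $\Sigma'=r'\omega+\frac r2\omega'$. The Levi-Civita connection is
\begin{equation}\label{eq:conn}
D_\tau W=W'-\tfrac12(\omega\times\omega')\times W.
\end{equation}
Indeed, this connection is metric. It is also torsion free, since for a family with parameters $s,\tau$ (subscripts denoting partial derivatives) the expression
\[
D_s\big(r_\tau\omega+\tfrac r2\omega_\tau\big)=r_{s\tau}\omega+\tfrac12(r_\tau\omega_s+r_s\omega_\tau)+\tfrac r2\omega_{s\tau}+\tfrac r4\langle\omega_s,\omega_\tau\rangle\omega
\]
is symmetric in $s$ and $\tau$. The radius does not appear in \eqref{eq:conn}. Near the apex, a very short loop can therefore have a large holonomy.

\begin{lemma}\label{lem:hol}
Let $\omega^0\in S^2$, let $\Gamma\subset\R^3$ be a closed arc of a circle centered at $0$, and let $\mathcal{U}$ be an open neighborhood of $\{\omega^0\}\times\Gamma$ in $S^2\times\R^3$. There are a piecewise smooth loop $\omega$ based at $\omega^0$ and a parallel field $W$ along it such that $W$ runs from the first endpoint of $\Gamma$ to the second and $(\omega,W)$ stays in $\mathcal{U}$.
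\end{lemma}
\begin{proof}
Write $[c]$ for the matrix of $c\times\cdot$, and consider the control system
\[
O_1'=O_1[c],\qquad O_2'=\tfrac12O_2[c],\qquad c\in\operatorname{span}(e_1,e_2),
\]
on $SO(3)\times SO(3)$. Let $W^0$ be the first endpoint of $\Gamma$, and put $\omega=O_1e_3$ and $W=O_1O_2^\top W^0$. Then $\omega\times\omega'=O_1c$ and $W'=\frac12(O_1c)\times W$, so $W$ is parallel.

The generators $(e_1,e_1/2)$ and $(e_2,e_2/2)$ have the iterated brackets $(e_3,e_3/4)$, $(e_1,e_1/8)$ and $(e_2,e_2/8)$. Their Lie algebra thus contains $(0,e_1)$ and $(0,e_2)$, and hence is all of $\mathfrak{so}(3)\oplus\mathfrak{so}(3)$. By the Chow--Rashevskii theorem \cite[Chapter 5]{AS}, any two points of a connected open set are joined inside that set by a piecewise smooth trajectory. The path $\{\omega^0\}\times\Gamma$ lifts to a continuous path in $SO(3)\times SO(3)$ with $O_1$ constant. Apply the theorem to the component of the preimage of $\mathcal{U}$ that contains this lift.
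\end{proof}

\subsection{Admissible Forces}
For $2\times2$ matrices $\Sigma,A\succ0$ and for $\lambda>0$, define on $\PP(\R^2)$ the functional
\begin{equation}\label{eq:f}
f_{\Sigma,A,\lambda}(\mu)=\|\Cov(\mu)^{1/2}A\Sigma^{1/2}\|_*-2\lambda(\det\Sigma)^{-1/4}\,\Sc(\mu).
\end{equation}
It is translation invariant, and it is geodesically convex by Lemma \ref{lem:convex}. The gradient of $\Sigma\mapsto\tr(M^\top\Sigma M)^{1/2}$ is the symmetric matrix $M(M^\top\Sigma M)^{-1/2}M^\top$. Taking $M=A\Sigma^{1/2}$ gives
\[
\grad f_{\Sigma,A,\lambda}(\Sigma)=A-\lambda\Sigma^{-1}.
\]
On Gaussians, $f_{\Sigma,A,\lambda}$ is smooth and homogeneous of degree one in $r$. Its gradient, viewed in $\R^3$, therefore depends only on $\omega$.

Fix $\Sigma_*\succ0$. We call a tangent vector at $\Sigma$, with symmetric matrix $U$, \emph{admissible} if there is $\lambda>0$ such that
\begin{equation}\label{eq:adm}
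A:=\lambda\Sigma^{-1}-U\succ0\qquad\text{and}\qquad f_{\Sigma,A,\lambda}(\Sigma_*)<0.
\end{equation}
These conditions are open in $(\Sigma,U,\lambda)$ and convex in $(U,\lambda)$. The substitution $(\Sigma,U,\lambda)\mapsto(c^2\Sigma,U/c,c\lambda)$ changes neither the functional nor the vector $u\in\R^3$ that represents $U$. Thus the admissible pairs $(\omega,u)$ form an open set with convex fibers.

\begin{lemma}\label{lem:adm}
Let $\mathcal{K}$ be a compact subset of $\{(k,u_1,u_2):k>0,\ u_2>0,\ u_1<ku_2\}$, and let $\Sigma_*=\diag(\eta^2,1)$ with $\eta>0$ sufficiently small. Then the diagonal vector $(u_1,u_2)$ is admissible at $\diag(x_1^2,x_2^2)$ whenever $(x_2/x_1,u_1,u_2)\in\mathcal{K}$.
\end{lemma}
\begin{proof}
Here $U=\diag(u_1/x_1,u_2/x_2)$. With $k=x_2/x_1$ and $\lambda=x_2u_2$, we get $A\Sigma^{1/2}=\diag(ku_2-u_1,0)$. Formula \eqref{eq:f} at $\Sigma_*$ then gives $\eta(ku_2-u_1)-2u_2\sqrt{k\eta}$, which is negative on $\mathcal{K}$ for small $\eta$. A slightly larger $\lambda$ satisfies \eqref{eq:adm}.
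\end{proof}

\subsection{Closing the Orbit}
\begin{proposition}\label{prop:orbit}
There are $\Sigma_*\succ0$, a smooth periodic curve $\bar\Sigma_\tau$ and smooth fields $\bar q_\tau,\bar u_\tau$ with the same period such that
\[
\bar\Sigma'=\bar q+\bar u,\qquad D_\tau\bar q=\bar u,\qquad\text{and $\bar u_\tau$ is admissible for every }\tau.
\]
\end{proposition}
\begin{proof}
\textit{Step 1: an excursion from the apex.} Put $c_1=(e^4-1)/2$ and $c_2=(1-e^{-8})/4$. For $0\le\tau\le4$ and $\vartheta>0$, let
\begin{align*}
x_1&=c_1\tau-2(e^\tau-1),& q_1&=c_1-e^\tau,& u_1&=-e^\tau,\\
x_2&=\vartheta(1-e^{-2\tau}-c_2\tau),& q_2&=-\vartheta(c_2+2e^{-2\tau}),& u_2&=4\vartheta e^{-2\tau}.
\end{align*}
Then $x'=q+u$, $q'=u$ and $u_1<0<u_2$. Both $x_i$ are strictly concave and vanish at $0$ and $4$, so $x_2/x_1$ stays between two positive constants. Since $|q_1(4)|>|q_1(0)|$ and $|q_2(4)|<|q_2(0)|$, we can fix $\vartheta$ so that $|q(4)|=|q(0)|$.

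Let $\Gamma$ be the circular arc from $-q(4)$ to $-q(0)$ in the half-plane $\{u_2>0\}$. Fix $k>0$ such that $u_1<ku_2$ on $\Gamma$, and let $\omega^0$ be the direction of $\diag(1,k^2)$. For $\delta>0$, the shifted curve $x+\delta(1,k)$ solves the same equations with the same $q$ and $u$. Its coordinate ratio stays in a compact subset of $(0,\infty)$ independent of $\delta$. By Lemma \ref{lem:adm}, we can fix $\Sigma_*$ so that $\{\omega^0\}\times\Gamma$ and the pairs $(\omega,u)$ along all shifted curves lie in one compact set of admissible pairs.

\textit{Step 2: turning the momentum.} Apply Lemma \ref{lem:hol} with $\mathcal{U}$ the set of admissible pairs. This gives a loop and a parallel field $W$, both independent of $\delta$. After the shifted excursion, traverse this loop at the radius $\delta\sqrt{1+k^2}$ in time $\sqrt\delta$. We obtain a closed, piecewise smooth curve $\Sigma$.

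Continue $q$ by $D_\tau q=\Sigma'-q$, and put $u=\Sigma'-q$. On the loop, both the duration and the speed are $\mathcal{O}(\sqrt\delta)$. Hence $q=-W+\mathcal{O}(\sqrt\delta)$ and $u=W+\mathcal{O}(\sqrt\delta)$ there. In particular, $q$ returns to within $\mathcal{O}(\sqrt\delta)$ of $q(0)$.

The period map of $D_\tau q=\Sigma'-q$ is an affine contraction with ratio at most $e^{-4}$. The equation therefore has a unique periodic solution, which lies within $\mathcal{O}(\sqrt\delta)$ of $q$. The corresponding pairs $(\omega,u)$ lie within $\mathcal{O}(\sqrt\delta)$ of a fixed compact set of admissible pairs. For small $\delta$ they are admissible, as are their one-sided limits at the corners. Fix such a $\delta$.

\textit{Step 3: smoothing.} Mollify the periodic matrix function $\Sigma$. The mollified curves converge uniformly, and their velocities are bounded and converge in $L^1$. Hence the associated periodic solutions $q$ converge uniformly. The new pairs $(\omega,u)$ are thus uniformly close to the compact set obtained from the old pairs by filling each jump of $u$ with a segment. This set is admissible because the fibers are convex. A sufficiently fine mollification proves the proposition.
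\end{proof}

\section{From the Periodic Orbit to a Single Objective}\label{sec:fixed}
The forces in Proposition \ref{prop:orbit} come from a convex function that changes with time. We now shrink the orbit towards the apex and add flat variables that act as a clock. The objective will be a supremum of convex functions $\ell_s$, and the clock will ensure that $\ell_\tau$ is the active one at time $\tau$.

\subsection{A Change of Time}
We have $\kappa_t\to1$. Choose a smooth $\tau(t)$ with $\tau(t_0)=0$ and $\dot\tau>0$, such that $\dot\tau=\kappa_t/\beta_t$ for large $t$. Regard
\[
\epsilon=\frac1{B_t},\qquad h=\frac{\beta_t^2}{\kappa_tB_t},\qquad a=\frac{\beta_t}{\kappa_t}\Big(\frac{\alpha-\theta}t-\frac{\beta_t}{B_t}\Big)
\]
as functions of $\tau$. For large $\tau$, the substitution $g=-\epsilon u$, $p=\beta_t\epsilon q$ turns \eqref{eq:first}, for a curve $z$, into
\begin{equation}\label{eq:normal}
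z'=h(q+u),\qquad D_\tau q=u-aq.
\end{equation}
We have $\tau\beta_t/(t\kappa_t)\to1/(1+\theta)$ and $t\beta_t/B_t\to\max\{1-\theta,0\}$, and $t\frac d{dt}(t\beta_t/B_t)$ is bounded. Direct differentiation gives
\begin{equation}\label{eq:asym}
\begin{gathered}
\epsilon'=-\epsilon h,\qquad h,\ (\log h)',\ (\log h)''=\mathcal{O}(\tau^{-1}),\qquad a'=\mathcal{O}(\tau^{-2}),\\
\tau a\to a_\infty:=\frac{\alpha-\max\{1,\theta\}}{1+\theta}>0.
\end{gathered}
\end{equation}
Fix $\tau_1>0$ such that \eqref{eq:normal} is valid and $0<a<1$ for $\tau\ge\tau_1$. Let $\epsilon_\infty=\lim_{\tau\to\infty}\epsilon_\tau$.

\subsection{Three Blocks}
A \emph{block} consists of a smooth curve $z_\tau$, $\tau\ge0$, and a smooth family of convex functions $\ell_s$, $s\ge0$, such that $z$ and $g_\tau=\grad\ell_\tau(z_\tau)$ satisfy \eqref{eq:flow}. We choose the additive constants in $\ell_s$ so that
\[
V_\tau:=\ell_\tau(z_\tau)=-\int_\tau^\infty\langle g_\sigma,z_\sigma'\rangle\,d\sigma.
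\]
The integral converges in each case below. Differentiation in $\tau$ shows that
\begin{equation}\label{eq:gap}
\begin{gathered}
\Delta(s,\tau):=\ell_\tau(z_\tau)-\ell_s(z_\tau)=\int_s^\tau J(s,\sigma)\,d\sigma,\\
J(s,\sigma):=\langle\grad\ell_\sigma(z_\sigma)-\grad\ell_s(z_\sigma),z_\sigma'\rangle.
\end{gathered}
\end{equation}
Our goal is $\Delta\ge0$ for a sum of three blocks, which we label by superscripts. Below, $\tau_2\ge\tau_1+1$ is a constant large enough for both Lemma \ref{lem:block1} and Lemma \ref{lem:block2}. We write
\[
\Omega(s,\tau)=h_\tau\max\{\epsilon_s,\epsilon_\tau\}\min\{1,|\tau-s|\}.
\]

\begin{lemma}[The shrinking orbit]\label{lem:block1}
There is a block $(\Sigma_\tau,\ell^1_s)$ on the planar Gaussians, in which each $\ell^1_s$ is a function \eqref{eq:f} plus a constant. On $[0,\tau_1]$ we have $\Sigma_\tau=I$ and $g_\tau=0$, and $\ell_s^1$ does not depend on $s$. The curve $\Sigma_\tau$ and the coefficients of $\ell_s^1$ are bounded. For $s,\tau\ge\tau_2$ and $R>0$,
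\[
|J^1(s,\tau)|\le C\,\Omega(s,\tau),\qquad|(V^1_\tau)'|\le C\epsilon_\tau h_\tau,\qquad\ell^1_s(R^2\Sigma_*)\le(C-cR)\epsilon_s.
\]
\end{lemma}
\begin{proof}
Take a smooth curve with $\Sigma_\tau=I$ for $\tau\le\tau_1$ and $\Sigma_\tau=h_\tau^2\bar\Sigma_\tau$ for $\tau\ge\tau_1+1$. Put $q=u=0$ on $[0,\tau_1]$, and afterwards define
\[
D_\tau q=\Sigma'/h-(1+a)q,\qquad u=\Sigma'/h-q.
\]
Then \eqref{eq:normal} holds. For $\tau\ge\tau_1+1$, the curves $\Sigma$ and $\bar\Sigma$ have the same direction $\bar\omega$, and hence the same connection \eqref{eq:conn}. Moreover $\Sigma'/h=\bar\Sigma'+(\log h)'\bar r\bar\omega$. Thus $D_\tau(q-\bar q)=-(1+a)(q-\bar q)+o(1)$. It follows that $q-\bar q\to0$ and $u-\bar u\to0$, and \eqref{eq:asym} shows that $u'$ is bounded.

Since \eqref{eq:adm} is open and convex in $\lambda$, a partition of unity gives a smooth periodic $\lambda_s$ that satisfies \eqref{eq:adm} for $\bar u_s$ at $\bar\Sigma_s$. For large $s$, the same $\lambda_s$ works for $u_s$, with uniform margins. We obtain functions $\hat f_s$ of the form \eqref{eq:f}, whose parameters stay in a compact set and are Lipschitz in $s$, such that
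\[
\grad\hat f_s(\Sigma_s)=-u_s,\qquad\hat f_s(\Sigma_*)\le-c.
\]
For $s\ge\tau_2$, let $\ell^1_s$ be $\epsilon_s\hat f_s$ plus a constant. Extend this family smoothly to all $s\ge0$, constantly on $[0,\tau_1]$, by functions $f_{\Sigma_s,A,\lambda}$ with gradient $-\epsilon_su_s$ at $\Sigma_s$. This is possible because it only requires $A\succ0$, which holds on an open half-line of values $\lambda$.

For $s,\tau\ge\tau_2$, the vector $\grad\hat f_s(\Sigma_\tau)$ depends on $\tau$ only through $\bar\omega_\tau$. It is therefore bounded and Lipschitz in $s$, uniformly in $\tau$. Together with $|\Sigma'|\le Ch$ and $|\epsilon'|\le C\epsilon$, this gives the first two estimates. Hence $|V^1_s|\le C\epsilon_s$. The third estimate follows from $\ell^1_s(R^2\Sigma_*)=V^1_s+\epsilon_s\big(R\hat f_s(\Sigma_*)-\hat f_s(\Sigma_s)\big)$.
\end{proof}

\begin{lemma}[The clock]\label{lem:block2}
There is a block $(y_\tau,\ell_s^2)$ in $H$, with affine functions $\ell_s^2$ and bounded gradients $g_s$, such that $y_\tau=g_\tau=0$ on $[0,\tau_1]$. The elements $y_\tau$ and $-g_\tau$ of $H$ are smooth, nonnegative, nondecreasing functions on $\R$. For $s,\tau\ge\tau_2$,
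\[
\sgn(\tau-s)J^2(s,\tau)\ge c\,\Omega(s,\tau),\qquad\epsilon_\tau h_\tau\le-(V^2_\tau)'\le C\epsilon_\tau h_\tau,\qquad\ell^2_s(0)\le C\epsilon_s.
\]
\end{lemma}
\begin{proof}
For $s\ge0$, let $\phi_s(x)=e^{sx-s^2}$ and $\Theta_s=\int_0^s\phi_\sigma\,d\sigma$. These are smooth curves in $H$, and
\[
\langle\phi_s,\phi_\tau\rangle=\mathsf{k}(\tau-s),\qquad\text{where }\mathsf{k}(x)=e^{-x^2/2}.
\]
Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $[0,\tau_1]$ and $\chi=1$ on $[\tau_1+1,\infty)$. Define
\[
q=\chi\Theta,\qquad u=q'+aq,\qquad y_\tau=\int_0^\tau h(q+u)\,d\sigma.
\]
Then \eqref{eq:normal} holds, and $u_\tau$ and $y_\tau$ are nonnegative combinations of the $\phi_s$. Let $\ell^2_s$ have gradient $-\epsilon_su_s$. For $s,\tau\ge\tau_1+1$,
\begin{equation}\label{eq:J2}
J^2(s,\tau)=h_\tau\big(\epsilon_sG(s,\tau)-\epsilon_\tau G(\tau,\tau)\big),\qquad-(V^2_\tau)'=\epsilon_\tau h_\tau G(\tau,\tau),
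\end{equation}
where $G(s,\tau)=\langle\phi_s+a_s\Theta_s,\phi_\tau+(1+a_\tau)\Theta_\tau\rangle\ge0$. With $\mathsf{K}(x)=\int_{-\infty}^x\mathsf{k}$, we have
\begin{equation}\label{eq:G}
\begin{aligned}
G(s,\tau)={}&\mathsf{k}(\tau-s)+(1+a_\tau)\big[\mathsf{K}(\tau-s)-\mathsf{K}(-s)\big]+a_s\big[\mathsf{K}(s-\tau)-\mathsf{K}(-\tau)\big]\\
&+(1+a_\tau)a_s\int_0^s\big[\mathsf{K}(\tau-\sigma)-\mathsf{K}(-\sigma)\big]d\sigma.
\end{aligned}
\end{equation}
The function $\mathsf{K}-\sqrt{2\pi}\,\mathbf{1}_{(0,\infty)}$ is bounded and integrable. The last integral therefore equals $\sqrt{2\pi}\min\{s,\tau\}$ plus a term that is bounded and Lipschitz in $s$, uniformly in $\tau$. By \eqref{eq:asym},
\[
G(s,\tau)=(\mathsf{k}+\mathsf{K})(\tau-s)+\sqrt{2\pi}\,a_\infty\min\{1,\tau/s\}+\mathrm{err}(s,\tau),
\]
where both $\mathrm{err}$ and its Lipschitz constant in $s$ tend to zero, uniformly on $s,\tau\ge\tau_2$, as $\tau_2\to\infty$.

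The function $\psi=\mathsf{k}+\mathsf{K}-(\mathsf{k}+\mathsf{K})(0)$ has derivative $(1-x)\mathsf{k}(x)$ and tends to $\sqrt{\pi/2}-1>0$ at $+\infty$. Hence $\sgn(x)\psi(x)\ge c\min\{1,|x|\}$. Since $\min\{1,\tau/s\}$ is nonincreasing in $s$, for large $\tau_2$ we get
\[
\sgn(\tau-s)\big(G(s,\tau)-G(\tau,\tau)\big)\ge c\min\{1,|\tau-s|\},\qquad1\le G(\tau,\tau)\le C.
\]
As $\epsilon$ decreases and $G\ge0$, the first two estimates follow from \eqref{eq:J2}. In particular $V_s^2\le C\epsilon_s$.

For the third estimate, write
\[
\ell^2_s(0)=V_s^2+\epsilon_s\langle u_s,y_{\tau_2}\rangle+\epsilon_s\int_{\tau_2}^sh_\sigma G(s,\sigma)\,d\sigma.
\]
Here $\|u_s\|\le1+sa_s\le C$. For $\sigma\le s$, \eqref{eq:G} gives $G(s,\sigma)\le(\mathsf{k}+2\mathsf{K})(\sigma-s)+C\sigma/s$. Since $h_\sigma\le C/\sigma$, the integral is bounded.
\end{proof}

The last block takes care of the initial interval and lets the solution start at rest.

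\begin{lemma}[The starter]\label{lem:block3}
There is a block $(m_\tau,\ell^3_s)$ in $\R$, with $m_0=m_0'=0$ and affine functions $\ell_s^3$ of slope $-\xi_s<0$, such that $m_\tau'>0$ and $\xi_\tau'<0$ for $\tau>0$, and
\[
\ell_s^3(m)\le C\epsilon_s-\xi_sm\qquad\text{for all }s\ge0,\ m\in\R.
\]
For small $s$, $\ell^3_s$ is the tangent line at $m_s$ of the function $e^{-m}+V_0^3-1$.
\end{lemma}
\begin{proof}
We work in the time $t$, in which \eqref{eq:flow} reads $\ddot m+\frac\alpha t\dot m=\beta_t\dot\xi+\gamma_t\xi$. Solve it for a short time with $\xi=e^{-m}$ and $m=\dot m=0$ at $t_0$. Just after $t_0$ we have $0<-\dot\xi/\xi<\gamma_t/\beta_t$. Extend $\xi$ smoothly, keeping these inequalities, so that $-\dot\xi/\xi=4/t$ for large $t$. This is possible since $\theta>-1$. Extend $m$ by the differential equation.

Its right-hand side lies in $(0,\gamma_t\xi]$, so $0<\dot m\le C$ for $t>t_0$. Hence $V^3+\xi m\le Ct^{-3}\le C/B_t$, which gives the stated bound. The last claim holds because $\dot V^3=-e^{-m}\dot m$ near $t_0$.
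\end{proof}

For this block,
\begin{equation}\label{eq:D3}
\Delta^3(s,\tau)=\int_s^\tau(\xi_s-\xi_\sigma)m_\sigma'\,d\sigma.
\end{equation}
This quantity is positive for $s\ne\tau$ and grows as $s$ and $\tau$ move apart. For every $\bar\tau<\infty$, we also have
\begin{equation}\label{eq:absorb}
\sgn(\sigma-s)J^3(s,\sigma)\ge c(\bar\tau)\,|\sigma-s|\,\mathbf{1}_{\{\sigma\ge\tau_1\}}\qquad\text{for }s,\sigma\in[0,\bar\tau].
\end{equation}

\subsection{The Upper Envelope}\label{sec:envelope}
Blocks 2 and 3 solve linear equations. Multiplying the curve and the gradients of such a block by $\Lambda\ge1$ gives another block, with $V$, $J$ and $\Delta$ multiplied by $\Lambda^2$. We keep the same notation for the rescaled blocks. On $\PP(\R^2)\times H$, define
\[
z_\tau=\big(\NN(m_\tau e_1,\Sigma_\tau),\,y_\tau\big),\qquad\ell_s(\mu,y)=\epsilon_\infty+\ell^1_s(\mu)+\ell^2_s(y)+\ell^3_s\Big(\int x_1\,d\mu\Big).
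\]
By Example \ref{ex:gauss}, $z_\tau$ and $\grad\ell_\tau(z_\tau)$ satisfy \eqref{eq:flow}. Let $\Delta=\Delta^1+\Delta^2+\Delta^3$.

\begin{proposition}\label{prop:assemble}
After suitable rescaling of blocks 2 and 3, there is a point $z^*=(\NN(m^*e_1,R^2\Sigma_*),0)$ with $m^*,R>0$ such that, for all $s,\tau\ge0$,
\begin{equation}\label{eq:three}
\Delta(s,\tau)\ge\tfrac12\Delta^3(s,\tau),\qquad\ell_\tau(z_\tau)\ge\epsilon_\tau,\qquad\ell_s(z^*)\le-\epsilon_s.
\end{equation}
\end{proposition}
\begin{proof}
By Lemmas \ref{lem:block1} and \ref{lem:block2}, we can rescale block 2 so that
\[
\sgn(\tau-s)(J^1+J^2)(s,\tau)\ge0\quad\text{and}\quad-(V^1_\tau+V^2_\tau)'\ge\epsilon_\tau h_\tau=-\epsilon_\tau'\qquad\text{for }s,\tau\ge\tau_2.
\]
Since $V^3>0$, the first two inequalities of \eqref{eq:three} then hold for $s,\tau\ge\tau_2$.

Next we show that $\Delta^1+\Delta^2\ge-C\Delta^3$ for all other pairs. For $s,\sigma\le\tau_2+1$, smoothness gives $|(J^1+J^2)(s,\sigma)|\le C|\sigma-s|\mathbf{1}_{\{\sigma\ge\tau_1\}}$, so \eqref{eq:absorb} settles the case $s,\tau\le\tau_2+1$. In the remaining case, the interval between $s$ and $\tau$ contains $[\tau_2,\tau_2+1]$, and $\Delta^3\ge c$ by \eqref{eq:D3}. On the other hand $\Delta^1+\Delta^2\ge-C$, because $V^1$, $V^2$ and $\ell^1_s(\Sigma_\tau)$ are bounded, and $\ell^2_s(y_\tau)\le\ell_s^2(0)\le C$ by the signs of $y_\tau$ and $g_s$.

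A large rescaling of block 3 now gives the first inequality everywhere. It also gives the second on $[0,\tau_2]$, where $V^3$ has a positive minimum. Finally, the three lemmas give $\ell_s(z^*)\le(C-cR)\epsilon_s-\xi_sm^*$ for $s\ge\tau_2$. Choose $R$ with $C-cR\le-1$. Then choose $m^*$ so large that the third inequality also holds on $[0,\tau_2]$.
\end{proof}

To obtain smoothness at the initial point, we extend the family to $s\in[-1,0)$. Before rescaling, let $\ell^3_s$ be the tangent line of $e^{-m}+V^3_0-1$ at $m=s$, and keep $\ell^1_s=\ell^1_0$ and $\ell^2_s=\ell_0^2$. The new functions $\ell_s$ are smaller than $\ell_0$ wherever $\int x_1\,d\mu\ge0$. Define
\begin{equation}\label{eq:envelope}
\mathcal{L}=\max\Big\{0,\ \sup_{s\ge-1}\ell_s\Big\}.
\end{equation}

\begin{lemma}\label{lem:envelope}
The functional $\mathcal{L}$ is finite, lower semicontinuous and geodesically convex. It satisfies $\mathcal{L}(z^*)=0$ and $\mathcal{L}(z_\tau)=\ell_\tau(z_\tau)$. As a function of $y$ and of the mean, covariance and entropy of $\mu$, it is $C^\infty$ near the arguments corresponding to $z_\tau$, and $\grad\mathcal{L}(z_\tau)=\grad\ell_\tau(z_\tau)$.
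\end{lemma}
\begin{proof}
The first two sentences follow from Lemma \ref{lem:convex}, from \eqref{eq:three}, and from the boundedness of the coefficients of $\ell_s$. In the listed variables, the $\ell_s$ are smooth and locally Lipschitz, uniformly in $s$.

Let $\tau>0$. By \eqref{eq:D3} and \eqref{eq:three},
\[
\ell_s(z_\tau)\le\ell_\tau(z_\tau)-c(\tau)\min\{1,|s-\tau|^2\},\qquad\ell_\tau(z_\tau)>0.
\]
For nearby arguments the supremum is therefore attained near $s=\tau$, where $\partial_s^2\ell_s<0$. By the implicit function theorem the maximizer is smooth. Hence $\mathcal{L}$ is smooth, with the stated gradient.

For $\tau=0$, again only small $|s|$ contribute. For these $s$, the functions $\ell^1_s$ and $\ell^2_s$ do not vary, and the $\ell_s^3$ are the tangent lines of a smooth convex function at all points near $m=0$. Their supremum is that function.
\end{proof}

\section{Theoretical Analysis}\label{sec:theory}

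\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Let $\bar x$ be the mean of $\rho^*$. Put $\sigma_*^2=\tr\Cov(\rho^*)$, $F_t=L(\rho_t)-L(\rho^*)$ and $Z=\id-\bar x\in\Tan_{\rho_t}$. Then $D_tZ=v_t$, with no curvature term. Since $\|T_{\rho_t}^{\rho^*}-\bar x\|=\sigma_*$, condition \eqref{eq:grad} gives
\begin{equation}\label{eq:virial}
\langle g_t,Z\rangle\ge F_t-\sigma_*\|g_t\|.
\end{equation}
Let $w_t=\gamma_t-\dot\beta_t-\beta_t/t$. Then $w_t\to1$ and $\dot w_t$ is integrable. From now on $t$ is large. By \eqref{eq:first}, $D_t\big((\alpha-1)Z+tp_t\big)=-tw_tg_t$. Hence the function
\[
E_t=t^2w_tF_t+\tfrac12\|(\alpha-1)Z+tp_t\|^2
\]
satisfies $\dot E_t=(2tw_t+t^2\dot w_t)F_t-(\alpha-1)tw_t\langle g_t,Z\rangle-t^2w_t\beta_t\|g_t\|^2$. Using \eqref{eq:virial} and $\alpha\ge3$, we obtain
\begin{equation}\label{eq:E}
\dot E_t\le\frac{|\dot w_t|}{w_t}E_t+(\alpha-1)\sigma_*tw_t\|g_t\|-t^2w_t\beta_t\|g_t\|^2\le\frac{|\dot w_t|}{w_t}E_t+\frac{(\alpha-1)^2\sigma_*^2w_t}{4\beta_t}.
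\end{equation}
Gr\"onwall's inequality gives $F_t\le Ct^{-2}+C\sigma_*^2t^{\theta-1}$. This settles the case $\theta<1$ and the case of a Dirac mass.

For $\theta\ge1$, let $K_t=\|p_t\|^2/(2\kappa_t)$. By \eqref{eq:first},
\begin{equation}\label{eq:energy}
\frac d{dt}(F_t+K_t)=-\beta_t\|g_t\|^2-\Big(\frac{2\alpha}t+\frac{\dot\kappa_t}{\kappa_t}\Big)K_t\le-\beta_t\|g_t\|^2-\frac{K_t}t.
\end{equation}
So $F_t$ is bounded, which is the claim for $\theta>1$.

Finally, let $\theta=1$ and $\tilde E_t=E_t/t^2$. The first inequality in \eqref{eq:E} gives $\frac d{dt}\tilde E_t\le(-\tilde E_t+C\|g_t\|)/t$. Put $Q_t=F_t+K_t+6\tilde E_t/\log t$. Since $F_t\le2\tilde E_t$, we have $Q_t\le3(K_t+\tilde E_t)$. By \eqref{eq:energy} and Young's inequality,
\[
\dot Q_t\le-\frac{6(K_t+\tilde E_t)}{t\log t}+\frac C{t\log^2t}\le-\frac{2Q_t}{t\log t}+\frac C{t\log^2t}.
\]
Thus $\frac d{dt}(Q_t\log^2t)\le C/t$, and $F_t\le Q_t=\mathcal{O}(1/\log t)$.
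\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Define $L(\mu\otimes\nu)=\mathcal{L}(\mu,Y_\nu-\id)$, and set $L=+\infty$ outside $\mathcal{M}$. By Example \ref{ex:line} and Lemma \ref{lem:envelope}, $L$ is lower semicontinuous and geodesically convex. It vanishes at $\rho^*=\NN(m^*e_1,R^2\Sigma_*)\otimes\NN(0,1)$. With $\tau=\tau(t)$, let
\[
\rho_t=\NN(m_\tau e_1,\Sigma_\tau)\otimes(\id+y_\tau)_\#\NN(0,1).
\]
The map $\id+y_\tau$ is smooth with derivative at least $1$. Hence it is the monotone map of the second factor, and $\rho_t$ has a smooth positive density. The curve starts at rest from $\NN(0,I_3)$.

Let $g_t$ be the field corresponding to $\grad\ell_\tau(z_\tau)$. By Examples \ref{ex:gauss} and \ref{ex:line}, the curve and the fields $v_t,g_t$ are regular and satisfy \eqref{eq:flow}. The chain rule in \eqref{eq:grad} follows from Lemma \ref{lem:envelope}. The inequality in \eqref{eq:grad} is trivial outside $\mathcal{M}$. On $\mathcal{M}$ it holds for $\ell_\tau$ by Lemma \ref{lem:convex}, and it passes to $L$ because $\mathcal{L}\ge\ell_\tau$ with equality at $z_\tau$. Finally, $L(\rho_t)=\ell_\tau(z_\tau)\ge\epsilon_\tau=1/B_t$.
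\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}
\begin{proof}
Let $\bar\tau=\tau(T)+1$, and keep only the indices $s,\tau\le\bar\tau$. We make two small modifications to Section \ref{sec:envelope}. After each, we readjust the additive constants so that $\frac d{d\tau}\ell_\tau(z_\tau)=\langle g_\tau,z_\tau'\rangle$ and $\ell_{\bar\tau}(z_{\bar\tau})$ is unchanged. Then \eqref{eq:gap} remains valid.

\textit{Step 1: a finite-dimensional clock.} Project the curve and the gradients of block 2 onto the span of the first $n$ vectors of an orthonormal basis of $H$. The linear equation \eqref{eq:flow} is preserved. On $[0,\bar\tau]$, the vectors $g_s$, $g_s'$ and $y_s'$ range over compact sets, so their projections converge uniformly as $n\to\infty$. Thus $J(s,\sigma)$ changes by at most $o(1)|\sigma-s|\mathbf{1}_{\{\sigma\ge\tau_1\}}$, while $\ell_\tau(z_\tau)$ and $\ell_s(z^*)$ change by $o(1)$.

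Set $d=n+2$. For $\rho\in\PP(\R^d)$, interpret $y\in\R^n$ as the mean of the last $n$ coordinates, and take the mean and covariance of $\mu$ from the first two coordinates.

\textit{Step 2: replacing the entropy.} Lemma \ref{lem:convex} does not apply to the entropy of a marginal, so $\Sc(\mu)$ must be replaced. Let $\zeta(\rho)$ be the square root of the total variance of the last $n$ coordinates. It is a seminorm of the underlying random vector, hence continuous and convex along geodesics. For $0<\delta<1$, put
\[
\tilde\Sc(\rho)=\frac d2\Big(\frac{\sqrt n}\delta\Big)^{n/d}\Sc(\rho)-\frac n{2\delta}\,\zeta(\rho),
\]
which is concave along geodesics.

Consider the Gaussians with covariance $\Sigma\oplus(\zeta^2/n)I_n$. By Example \ref{ex:gauss}, $D_t$ preserves this family, which is the Riemannian product of the means, the planar covariances and the flat half-line $\zeta>0$. The Wasserstein gradients of all our functionals are tangent to it. On this family, with $\pi(\Sigma)=(\det\Sigma)^{1/4}$,
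\[
\tilde\Sc=\frac d2\Big(\pi(\Sigma)^2(\zeta/\delta)^n\Big)^{1/d}-\frac{n\zeta}{2\delta}.
\]
At points where $\zeta=\delta\pi(\Sigma)$, this function has the same value and gradient as $\pi(\Sigma)=\Sc(\mu)$. We replace $\Sc(\mu)$ by $\tilde\Sc(\rho)$ in every $\ell_s$. We lift $z_\tau$ and $z^*$ to Gaussians $\rho_t$ and $\rho^*$ by setting $\zeta=\delta\pi(\Sigma)$. All values and gradients at these points are unchanged.

It remains to supply the force that moves $\zeta$. Write $\pi_t=\pi(\Sigma_{\tau(t)})$, and solve the linear equation
\[
\beta_t\dot\jmath_t+\gamma_t\jmath_t=-\ddot\pi_t-\frac\alpha t\dot\pi_t,\qquad\jmath_{t_0}=0.
\]
Its solution does not depend on $n$ or $\delta$, and it vanishes while $\tau\le\tau_1$. Add $\delta\jmath_t\,\zeta(\rho)$ to $\ell_{\tau(t)}$. Now \eqref{eq:flow} holds in the $\zeta$ direction as well. For small $\delta$, each $\ell_s$ stays convex, since it already contains $\zeta$ with a positive coefficient of order $1/\delta$. The addition changes $J(s,\sigma)$ by $\mathcal{O}(\delta^2)|\sigma-s|\mathbf{1}_{\{\sigma\ge\tau_1\}}$, and the values at $\rho_t$ and $\rho^*$ by $\mathcal{O}(\delta^2)$.

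\textit{Step 3: conclusion.} Take $n$ large and then $\delta$ small. By \eqref{eq:absorb} and \eqref{eq:three}, for indices in $[0,\bar\tau]$ we have
\[
\Delta\ge\tfrac14\Delta^3,\qquad\ell_{\tau(t)}(\rho_t)\ge\frac1{2B_t},\qquad\ell_s(\rho^*)\le0.
\]
Extend the family to $s\in[-1,0)$ as before, and define $L$ by \eqref{eq:envelope} with $s\le\bar\tau$. This functional is finite on all of $\PP(\R^d)$. The proofs of Lemma \ref{lem:envelope} and of \eqref{eq:grad} apply unchanged for $\tau\le\bar\tau-1$, so $\rho_t$ is a regular solution with the stated lower bound. The constants $m^*$, $R$, $\Sigma_*$ and the rescalings were fixed independently of $T$. Since $\delta<1$ and the values changed by at most $1$, the data are bounded uniformly in $T$.
\end{proof}

\section{Conclusion}
For the coefficients \eqref{eq:coef}, the worst-case rate of regular solutions of the Wasserstein ARG flow, over lower semicontinuous geodesically convex objectives with a minimizer, is exactly $1/B_t$. The hypothesis $\beta_t\equiv0$ in \cite[Theorem 1]{LZXW} therefore cannot be removed without further assumptions on the objective. Hessian-driven damping separates the momentum from the velocity, and short loops among nearly degenerate Gaussians can then turn the momentum around.

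Our objectives depend on the coefficients and are nonlinear in the entropy, so they give no lower bound for particular functionals such as the Kullback--Leibler divergence. We also leave open whether one everywhere finite objective in a fixed dimension attains the rate $1/B_t$ for all times.

\end{document}
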